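# Graph Total Variation and Hyperbolic Secant Noise in Fitting-Free Bivariate Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The GDECI criterion of Daniušis orients a pair of variables by comparing the graph Dirichlet energies of their ranks. We ask whether there is a noise law under which such a criterion cannot be misled by any mechanism or cause distribution, and answer this in the zero-bandwidth limit. For the Dirichlet energy there is none. For graph total variation there is exactly one up to location and scale, the hyperbolic secant law. Equivalently, this law is characterized by the inequality $\xi(X\to Y)\ge\xi(Y\to X)$ for Chatterjee's rank correlation in all models $Y=\varphi(f(X)+N)$. The inequality holds at every noise level and for every Borel $f$. Equality occurs precisely when a model of the same kind also holds from $Y$ to $X$. Hence a tuning-free $O(n\log n)$ rule recovers the direction whenever it is identifiable in this class. The proof combines a four-point rearrangement inequality with an exact formula, which expresses the gap between the two directions as the Dirichlet energy of a logarithmic potential.

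## 1 Introduction

Telling cause from effect with observational data requires an assumption that treats the two variables differently. Additive noise models [9] assume $Y=f(X)+N$ with $N$ independent of $X$, and post-nonlinear models [19] allow a further monotone distortion of $Y$. Both are identifiable outside exceptional cases. The usual procedures fit a model in each direction and examine the residuals [11, 19].

Other methods only compare how well each variable predicts the other. RECI [3] compares regression errors, and is justified for small noise under a postulate relating the mechanism to the cause distribution. GDECI [5] compares Dirichlet energies of ranks on kernel graphs and needs no fitting. At zero bandwidth it compares Sungur's directional dependence measures [16]. Daniušis proves it correct for non-injective mechanisms with small noise. For bounded monotone mechanisms, his guarantee assumes that the expected conditional variances are already ordered in the causal direction.

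Chatterjee's correlation $\xi$ [4], whose population form is due to Dette, Siburg and Stoimenov [6], is another directed measure of predictability. Coefficients of this type have been evaluated in both directions for causal discovery [20]. Recent theory compares $\xi$ with concordance measures [1, 12], rearranges the predictor [15], or extracts a monotone part [14]. We know of no earlier result that orders its two directions over all mechanisms and noise levels.

In this paper we ask whether an assumption on the noise law alone can make a graph energy reliable. The main contributions are:

- **An inequality for all mechanisms.** Under hyperbolic secant noise, graph total variation never prefers the anticausal direction. We determine all ties and give a formula for the gap.
- **A converse.** Under every other continuous noise law, total variation reverses some linear model. Under every continuous noise law, the Dirichlet energy reverses some monotone model.

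Section 2 defines the scores and Section 3 states the results. Sections 4 and 5 cover computation and examples, and Sections 6 and 7 give limitations and conclusions. The proofs are in Appendices A–E.

## 2 Method

Let $X,Y$ have continuous distribution functions, and put $U=F_X(X)$, $V=F_Y(Y)$. Let $u_i,v_i$ be the ranks of an i.i.d. sample divided by $n+1$, and let $W_{ij}=\exp[-(u_i-u_j)^2/2\sigma^2]$. For $q\in\{1,2\}$ define
$$
\Delta_n^{(q)}(U\to V)=\frac{\sum_{i,j}W_{ij}|v_i-v_j|^q}{2\sum_{i,j}W_{ij}} .
$$
The case $q=2$ is GDECI, and $q=1$ is **graph total variation**. Each rule reports $X\to Y$ when this score is below the one with the variables exchanged.

**Zero-bandwidth scores.** With $V,V'$ conditionally i.i.d. given $U$, put $\mathcal E_q(U\to V)=\frac12\mathbb E|V-V'|^q$. Then $\mathcal E_2(U\to V)=\mathbb E\operatorname{Var}(V\mid U)$. Since $|v-v'|=\int_0^1(1_{v\le t}-1_{v'\le t})^2dt$,
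$$
\mathcal E_1(U\to V)=\int_0^1\mathbb E\operatorname{Var}(1_{V\le t}\mid U)\,dt=\frac{1-\xi(X\to Y)}6, \tag{1}
$$
where $\xi(X\to Y)=6\int_0^1\operatorname{Var}P(V\le t\mid U)\,dt$ is Chatterjee's coefficient. This representation of $\xi$ is known; see [7].

**Model.** We consider
$$
Y=\varphi(f(X)+N), \tag{2}
$$
where $f$ is Borel, $\varphi$ is strictly increasing, and $N$ is independent of $X$. We call (2) a **secant model** if $N$ has density and distribution function
$$
g(x)=\frac1{\pi\cosh x},\qquad G(x)=\frac2\pi\arctan e^x .
$$
The location and scale of the noise can be absorbed into $f$ and $\varphi$, so every noise level is included.

**Invariance.** The scores do not depend on $\varphi$, so in computations we take $Y=Z+N$ with $Z=f(X)$. We write $\mu$ and $F$ for the law and distribution function of $Z$, and $p$ and $H$ for the density and distribution function of $Z+N$.

## 3 Theoretical analysis

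**Proposition 1 (Population form).** For $q\in\{1,2\}$ and fixed $\sigma>0$, $\Delta_n^{(q)}(U\to V)$ converges almost surely to a constant. This constant tends to $\mathcal E_q(U\to V)$ as $\sigma\downarrow0$.

For $a<b$, let $\mu_{a,b}$ be the law on $(a,b)$ with density proportional to $[\sinh(z-a)\sinh(b-z)]^{-1/2}$.

**Theorem 1 (Hyperbolic secant noise).** In every secant model,
$$
\mathcal E_1(U\to V)\le\mathcal E_1(V\to U),\qquad\text{that is,}\qquad \xi(X\to Y)\ge\xi(Y\to X).
$$
Moreover, the following are equivalent:

- (a) equality holds;
- (b) the pair also satisfies a secant model from $Y$ to $X$;
- (c) either $Z$ is a.s. constant, or $\mu=\mu_{a,b}$ for some $a<b$ and one of $U=F(Z)$, $U=1-F(Z)$ holds a.s.

The inequality fails if the noise law is changed, or if $q=1$ is replaced by $q=2$.

**Theorem 2 (All other cases fail).** Let $N$ have any continuous distribution function.

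- (i) Suppose $N$ is not hyperbolic secant up to location and scale, and $X$ has an arcsine law. Then $Y=\varepsilon X+N$ has $\mathcal E_1(U\to V)>\mathcal E_1(V\to U)$ for all sufficiently small $\varepsilon>0$.
- (ii) Suppose $N$ is not logistic, and $X$ is uniform. Then $Y=\varepsilon X+N$ has $\mathcal E_2(U\to V)>\mathcal E_2(V\to U)$ for all sufficiently small $\varepsilon>0$.
- (iii) Suppose $N$ is logistic, and $X$ is uniform on $[0,1]$. Then $Y=f(X)+N$ has $\mathcal E_2(U\to V)>\mathcal E_2(V\to U)$ for some cubic $f$ that is strictly increasing on $[0,1]$.

In particular, the ordering hypothesis in [5, Proposition 2] cannot be dropped for any noise law admitted there.

Theorem 1 rests on two propositions. For fixed noise, $S(\mu):=\mathcal E_1(U\to V)$ depends only on $\mu$, because $Y$ depends on $X$ only through $Z$. The reverse score also depends on how $X$ orders the values of $Z$. Let $R(\mu)$ be the value of $\mathcal E_1(V\to U)$ in the monotone model, where $X$ is uniform on $(0,1)$ and $f=F^{-1}$.

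**Proposition 2 (Monotone mechanisms are the hardest).** If $N$ has a positive, strictly log-concave density, then $\mathcal E_1(V\to U)\ge R(\mu)$. If $F$ is continuous and equality holds, then $U=F(Z)$ a.s. or $U=1-F(Z)$ a.s.

For a secant model, define
$$
A_z(y)=\int_{(-\infty,z]}g(y-t)\,\mu(dt),\qquad B_z=p-A_z,
$$
$$
D_z(y)=\partial_zg(y-z)=\tanh(y-z)\,g(y-z).
$$
Write $\langle\alpha,\beta\rangle=\int_{\mathbb R}\alpha\beta/p\,dy$, and for $z<t$ put
$$
M(z,t)=\langle A_z,B_t\rangle\langle D_z,D_t\rangle-\langle A_z,D_t\rangle\langle D_z,B_t\rangle .
$$
These integrals converge, because $e^{-|z|}g(y)\le g(y-z)\le e^{|z|}g(y)$ and $0\le A_z,B_z\le p$. Finally, define the potential
$$
h=\ell*\mu,\qquad \ell(x)=\frac1\pi\log\coth\frac{|x|}2 .
$$

**Proposition 3 (The gap is a Dirichlet energy).** In a secant model, $M(z,t)>0$ if $F(z)>0$ and $F(t)<1$, and $M(z,t)=0$ otherwise. If $\mu$ has bounded support, then
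$$
R(\mu)-S(\mu)=\iint_{z<t}M(z,t)\,\bigl(h(z)-h(t)\bigr)^2\,dz\,dt. \tag{3}
$$
For arbitrary $\mu$, the left side is at least the right side.

**Relation to classical tools.** The secant density is the Poisson kernel of a strip, so $H$ continues analytically to a function with boundary values $F\pm ih$. A related conformal map underlies Gross's Skorokhod embedding [8]. We obtain (3) from three contour integrals of Rellich type. Proposition 2 uses total positivity [10], and four-point pairings like those in the Bergsma–Dassios sign covariance [2]. Theorem 2(i) reduces to Wirtinger's inequality, in a form equivalent to an inequality of Sz.-Nagy [17]. The logistic exception in (ii) reflects the optimality of Wilcoxon scores for that law [18].

## 4 Efficient computation

For total variation the bandwidth can be removed by replacing the kernel graph with a path. Let $\rho(k)$ be the $Y$-rank of the observation with $X$-rank $k$, and put
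$$
T(\rho)=\sum_{k=1}^{n-1}|\rho(k+1)-\rho(k)| .
$$
Report $X\to Y$ when $T(\rho)<T(\rho^{-1})$. This costs two sorts and $O(n)$ further operations.

**Corollary 1 (Consistency).** In every secant model outside case (c), this rule almost surely reports $X\to Y$ for all large $n$. So does the kernel rule with $q=1$ at every sufficiently small fixed bandwidth.

Indeed, $1-3T(\rho)/(n^2-1)$ is Chatterjee's statistic, which converges almost surely to $\xi(X\to Y)$ [4, Theorem 1.1]. Both claims now follow from Theorem 1 and Proposition 1.

## 5 Examples

**A step mechanism.** In a secant model, let $f$ be nondecreasing and take the values $0$ and $\delta$ with equal probability. As $\delta\downarrow0$, expanding each coefficient gives
$$
\xi(X\to Y)\sim\frac{3\delta^2}{4\pi^2},\qquad \xi(Y\to X)\sim\frac{\delta^2}{16}.
$$
This provides an independent check of (3). On $0<z<t<\delta$ we have $M\to1/8$, and $h(\delta x)=-\frac1{2\pi}\log(x(1-x))+c_\delta+o(1)$. Since $\operatorname{Var}\log(U(1-U))=4-\pi^2/3$, the right side of (3) is asymptotic to $\frac{\delta^2}8(\frac1{\pi^2}-\frac1{12})$. This agrees with the two expansions and (1).

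**Gaussian noise.** Let $Y=\varepsilon X+N$, with $N$ standard normal and $X$ arcsine with unit variance. The computations of Appendix E give $\xi(X\to Y)\sim(\sqrt3/\pi)\varepsilon^2$ and $\xi(Y\to X)\ge(6/\pi^2-o(1))\varepsilon^2$. The constants are about $0.551$ and $0.608$, so the rule is reversed.

## 6 Limitations

The guarantee concerns a single noise shape, and Theorem 2 shows that this is unavoidable for these scores if all mechanisms are allowed. An individual decision is nevertheless stable. By Lemma 1(b), a model with score gap $\gamma>0$ keeps its orientation under perturbations with continuous marginals and total variation distance below $2\gamma/5$.

The counterexamples in Theorem 2 have weak dependence, and we make no claim about accuracy on benchmarks. We do not treat a prescribed positive bandwidth, exponents other than $1$ and $2$, or confounding.

## 7 Conclusion

**Theory.** Among continuous noise laws, only the hyperbolic secant makes Chatterjee's coefficient at least as large in the causal direction for every mechanism. For bounded monotone mechanisms, the gap measures how far the potential of $f(X)$ is from being constant.

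**Method.** At zero bandwidth, no assumption on the noise law alone can justify GDECI for all mechanisms. Replacing squared differences by absolute differences gives a criterion that is consistent on a whole nonparametric class, apart from its reversible members.

---

# Supplementary Materials

## A Population limit

**Proof of Proposition 1.** The case $q=2$ is [5, Proposition 1], and we adapt that argument to $q=1$. Let $k_\sigma$ be the Gaussian kernel and $(\tilde U,\tilde V)$ an independent copy of $(U,V)$. The Glivenko–Cantelli theorem and the strong law for bounded V-statistics give the limit
$$
\frac{\mathbb E[k_\sigma(U,\tilde U)|V-\tilde V|]}{2\,\mathbb Ek_\sigma(U,\tilde U)} .
$$
With $m_t(u)=P(V\le t\mid U=u)$ and by symmetry, this equals
$$
\int_0^1\frac{\iint k_\sigma(u,u')\,m_t(u)(1-m_t(u'))\,du\,du'}{\iint k_\sigma(u,u')\,du\,du'}\,dt .
$$
The normalized kernel is an approximate identity, so the ratio tends to $\int m_t(1-m_t)\,du$. Dominated convergence and (1) finish the proof. ∎

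From now on, $c_n(v)=\sqrt2\cos n\pi v$ and $s_n(v)=\sqrt2\sin n\pi v$ for $n\ge1$. The $s_n$ form an orthonormal basis of $L^2(0,1)$, and the $c_n$ form one of its mean-zero subspace.

**Lemma 1.**

- (a) $\mathcal E_1(U\to V)=\sum_n(n\pi)^{-2}\,\mathbb E\operatorname{Var}(c_n(V)\mid U)$.
- (b) If two joint laws with continuous marginals differ by at most $\delta$ on every event, their values of $\mathcal E_1(U\to V)$ differ by at most $5\delta/4$.

*Proof.* For (a), apply Parseval's identity in $t$ to (1), using $\int_v^1s_n=(c_n(v)-c_n(1))/n\pi$. For (b), write
$$
\mathcal E_1(U\to V)=\int\min_{0\le\psi\le1}\mathbb E\bigl(1_{Y\le y}-\psi(X)\bigr)^2\,dF_Y(y).
$$
The minimum lies in $[0,1/4]$ and changes by at most $\delta$. ∎

## B Rearranging the mechanism

**Proof of Proposition 2.** Here $g$ denotes the given noise density. Put
$$
K(z,t)=\int \frac{g(y-z)g(y-t)}{p(y)}\,dy .
$$
Two copies of $X$ that are conditionally i.i.d. given $Y$ have density $K(f(x),f(x'))$ with respect to $P_X\otimes P_X$. In particular, $K$ is finite $\mu\otimes\mu$-a.e.

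*Step 1: a four-point formula.* Take two independent such pairs, written $(U_1,U_2)$ and $(U_3,U_4)$ on the uniform scale. Each pair spans an interval. Each of the four points lies in the other pair's interval with probability $\mathbb E|U_1-U_2|=2\mathcal E_1(V\to U)$. The number of points that do so is $0$ if the intervals are disjoint and $2$ otherwise. Hence
$$
\mathcal E_1(V\to U)=\tfrac14-\tfrac14P(\text{the intervals are disjoint}).
$$
Of the three pairings of four points, only the one joining the two smallest gives disjoint intervals. Symmetrizing the joint density therefore gives
$$
\mathcal E_1(V\to U)=\tfrac14-\tfrac1{12}\,\mathbb E\bigl[K(f(X_{(1)}),f(X_{(2)}))\,K(f(X_{(3)}),f(X_{(4)}))\bigr], \tag{4}
$$
where $X_{(1)}<\dots<X_{(4)}$ are the order statistics of four i.i.d. copies of $X$.

*Step 2: the best pairing.* For $z_1<z_2$ and $t_1<t_2$, the composition formula [10] and strict log-concavity give
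$$
\det[K(z_i,t_j)]=\iint_{y_1<y_2}\det[g(y_i-z_j)]\,\det[g(y_i-t_j)]\,\frac{dy_1\,dy_2}{p(y_1)p(y_2)}>0 .
$$
Now let $z_1\le z_2\le z_3\le z_4$ and $K_{ij}=K(z_i,z_j)$. Take rows $(z_1,z_4)$ with columns $(z_2,z_3)$, and then rows $(z_1,z_3)$ with columns $(z_2,z_4)$. This gives
$$
K_{12}K_{34}\ge K_{13}K_{24},\qquad K_{12}K_{34}\ge K_{14}K_{23},
$$
strictly if the $z_i$ are distinct. So the product in (4) is largest when the points are paired according to the order of $Z$, as they are in the monotone model. This proves the inequality.

*Step 3: equality.* Let $F$ be continuous and suppose equality holds. Order the indices of an infinite i.i.d. sample once by $X$ and once by $Z$. Almost surely neither order has ties or extreme elements, and they induce the same pairing on every quadruple.

In either order, $i$ fails to lie between $j$ and $k$ exactly when $\{l,i\},\{j,k\}$ is the induced pairing for some $l$. The two orders thus have the same betweenness relation, so they are equal or opposite. By Glivenko–Cantelli, almost surely $U_i=F(Z_i)$ for all $i$ or $U_i=1-F(Z_i)$ for all $i$. As the sample is i.i.d., one of $U=F(Z)$ and $U=1-F(Z)$ has probability one. ∎

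## C The gap formula

In this appendix and the next, $g$ is the secant density.

**Lemma 2 (Positive weights).** If $z<t$, $F(z)>0$ and $F(t)<1$, then $M(z,t)>0$.

*Proof.* Let $\omega$ be the probability density proportional to $A_zB_t/p$, and put $\psi_1=D_z/A_z$ and $\psi_2=D_t/B_t$. Then
$$
M(z,t)=\langle A_z,B_t\rangle^2\operatorname{Cov}_\omega(\psi_1,\psi_2).
$$
By log-concavity, for every $x$ the ratio $A_x(y)/g(y-x)$ is nonincreasing in $y$, and $B_x(y)/g(y-x)$ is nondecreasing. Consequently:

- $\psi_1$ is negative on $(-\infty,z)$, vanishes at $z$, and increases strictly on $[z,\infty)$;
- $\psi_2$ increases strictly on $(-\infty,t]$, vanishes at $t$, and is positive on $(t,\infty)$.

So for every $y_0\in[z,t]$, both differences $\psi_i(y)-\psi_i(y_0)$ have the sign of $y-y_0$.

The same monotonicity shows that $B_t/p$ is nondecreasing and $A_z/p$ is nonincreasing. Since $D_x$ has integral zero and the sign of $y-x$, we get $\mathbb E_\omega\psi_1\ge0\ge\mathbb E_\omega\psi_2$.

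The continuous functions $\delta_i(y_0)=\mathbb E_\omega\psi_i-\psi_i(y_0)$ therefore satisfy $\delta_1(z)\ge0\ge\delta_2(t)$. They cannot share a strict sign throughout $[z,t]$, so $\delta_1(y_0)\delta_2(y_0)\le0$ for some $y_0\in[z,t]$. For this $y_0$,
$$
\operatorname{Cov}_\omega(\psi_1,\psi_2)=\mathbb E_\omega\bigl[(\psi_1-\psi_1(y_0))(\psi_2-\psi_2(y_0))\bigr]-\delta_1(y_0)\delta_2(y_0)>0 .\qquad∎
$$

**Lemma 3 (Continuation).** Let $\psi'$ be a real Schwartz function. Then $g*\psi$ extends to a bounded $C^1$ function on $|\operatorname{Im}w|\le\pi/2$ that is holomorphic inside. Its derivative decreases rapidly as $|\operatorname{Re}w|\to\infty$, uniformly on the strip, and
$$
(g*\psi)(x\pm i\pi/2)=\psi(x)\pm i(\ell*\psi')(x).
$$

*Proof.* The Fourier transforms are $\hat g(k)=\operatorname{sech}(\pi k/2)$ and $\hat\ell(k)=\tanh(\pi k/2)/k$. At height $s$, the function $g*\psi'$ is continued by applying the multiplier $e^{-ks}\operatorname{sech}(\pi k/2)$ to $\psi'$. This multiplier and each of its $k$-derivatives are bounded uniformly in $|s|\le\pi/2$. At $s=\pm\pi/2$ it equals $1\mp\tanh(\pi k/2)=1\pm i(ik)\hat\ell(k)$. Now integrate along horizontal lines from $-\infty$. ∎

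**Proof of Proposition 3.** The claims about the sign of $M$ follow from Lemma 2, since $A_z=0$ or $B_t=0$ in the remaining cases. In Steps 1–4 we assume that $\mu$ has a smooth, compactly supported density.

*Step 1: holomorphic functions.* We work on the strip $0\le\operatorname{Im}w\le\pi/2$. Parametrize its lower edge by $v=H(y)\in(0,1)$ and its upper edge by $z+i\pi/2$. By Lemma 3, $H=g*F$ equals $F+ih$ on the upper edge. If $\Phi$ is bounded and continuous on the strip and holomorphic inside, Cauchy's theorem for $\Phi H'$ gives
$$
\int_{\text{lower}}\Phi\,dv=\int_{\text{upper}}\Phi\,(dF+i\,dh). \tag{5}
$$

Let $\Lambda$ be the symmetric integral operator on $(0,1)$ with kernel $\ell(H^{-1}(v)-H^{-1}(v'))$. Put
$$
\Lambda_{mn}=\int_0^1 s_m\,\Lambda s_n,\qquad \beta_n(v)=n\pi\int_0^v\Lambda s_n .
$$
Integration by parts gives $\int\beta_nc_m=-\frac nm\Lambda_{mn}$, so
$$
\operatorname{Var}\beta_n(V)=\sum_m\frac{n^2}{m^2}\Lambda_{mn}^2 . \tag{6}
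$$

Next let $r_n=g*(c_n\circ H)$, so that $r_n(z)=\mathbb E[c_n(V)\mid Z=z]$. Put
$$
a_n(z)=\int_{-\infty}^zr_n\,dF,\qquad b_n(z)=\int_{-\infty}^zh\,dr_n,\qquad e_n(z)=\int_{-\infty}^zr_n\,dh=h(z)r_n(z)-b_n(z).
$$
Each $a_n$ has compact support because $\mathbb Ec_n(V)=0$. This removes the boundary terms in Step 2. Note also that
$$
(a_mr_n-a_nr_m)'=a_mr_n'-a_nr_m'. \tag{7}
$$

Define $\Xi_n(w)=r_n(w-i\pi/2)$ and $\Theta_n(w)=\int_{-\infty}^w\Xi_nH'$. By Lemma 3 both are admissible in (5), with these boundary values:

| | lower edge | upper edge |
|---|---|---|
| $\Xi_n$ | $c_n+in\pi\Lambda s_n$ | $r_n$ |
| $\Theta_n$ | $s_n/(n\pi)+i\beta_n$ | $a_n+ie_n$ |

*Step 2: three contour integrals.* First take $\Phi=\Xi_n^2$. The real part of (5) reads
$$
1-n^2\pi^2\|\Lambda s_n\|^2=\int r_n^2\,dF .
$$
Thus $\mathbb E\operatorname{Var}(c_n(V)\mid Z)=n^2\pi^2\|\Lambda s_n\|^2$, and Lemma 1(a) gives
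$$
S(\mu)=\sum_{m,n}\Lambda_{mn}^2 . \tag{8}
$$

Next take $\Phi=\Theta_m\Xi_n$. The imaginary part of the upper integral is
$$
\int a_mr_n\,dh+\int e_m\,da_n=\int(a_mr_n-a_nr_m)\,dh .
$$
Integrating by parts with (7), and comparing with the lower integral, gives
$$
\Bigl(\frac nm-\frac mn\Bigr)\Lambda_{mn}=\int h\,(a_nr_m'-a_mr_n')\,dz . \tag{9}
$$

Finally take $\Phi=(\Theta_n-i\kappa)^2$ with $\kappa$ real. Omit the index $n$ and write $\tilde e=e-\kappa$. The real part of the upper integral is $\int(a^2-\tilde e^2)\,dF-2\int a\tilde e\,dh$. Two integrations by parts give
$$
\begin{aligned}
-2\int a\tilde e\,dh&=2\int hr\tilde e\,dF+\int ar\,d(h^2)\\
&=2\int hr\tilde e\,dF-\int h^2r^2\,dF-\int h^2ar'\,dz .
\end{aligned}
$$
Since $\tilde e-hr=-(b+\kappa)$, the real part of (5) becomes
$$
\frac1{n^2\pi^2}-\int_0^1(\beta-\kappa)^2dv=\int a^2\,dF-\int(b+\kappa)^2\,dF-\int h^2ar'\,dz .
$$
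Maximizing both sides over $\kappa$ yields
$$
\frac1{n^2\pi^2}-\operatorname{Var}\beta_n(V)=\int a_n^2\,dF-\operatorname{Var}b_n(Z)-\int h^2a_nr_n'\,dz . \tag{10}
$$

*Step 3: summation.* Put $\mathbf a_z=(a_n(z))_n$, $\mathbf d_z=(r_n'(z))_n$ and $\Gamma(z,t)=F(\min(z,t))-F(z)F(t)$. The sequences $\mathbf a_z$ and $\mathbf d_z$ are the coefficients of the mean-zero functions $A_z/p-F(z)$ and $D_z/p$ in the orthonormal system $c_n\circ H$ of $L^2(p\,dy)$. Parseval's identity gives, for $z\le t$,
$$
\begin{aligned}
\Gamma(z,t)-\mathbf a_z\cdot\mathbf a_t&=\langle A_z,B_t\rangle,&\qquad \mathbf d_z\cdot\mathbf d_t&=\langle D_z,D_t\rangle,\\
\mathbf a_z\cdot\mathbf d_t&=\langle A_z,D_t\rangle,& \mathbf d_z\cdot\mathbf a_t&=-\langle D_z,B_t\rangle .
\end{aligned}
$$
Hence the symmetric extension of $M$ is
$$
M(z,t)=\bigl(\Gamma(z,t)-\mathbf a_z\cdot\mathbf a_t\bigr)\,\mathbf d_z\cdot\mathbf d_t+(\mathbf a_z\cdot\mathbf d_t)(\mathbf d_z\cdot\mathbf a_t). \tag{11}
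$$
The $\ell^2$ norms of $\mathbf a_z$ and $\mathbf d_z$ are locally bounded, and $\mathbf a$ and $\Gamma$ have compact support. This justifies the exchanges of sums and integrals below.

Since $A_z/p=P(Z\le z\mid Y=\cdot)$, equation (1) gives $R(\mu)=\frac16-\int|\mathbf a_z|^2\,dF(z)$. Hoeffding's covariance formula gives $\operatorname{Var}b_n(Z)=\iint\Gamma(z,t)b_n'(z)b_n'(t)\,dz\,dt$. Sum (10) over $n$, using $\sum(n\pi)^{-2}=\frac16$:
$$
R(\mu)=\sum_n\operatorname{Var}\beta_n(V)-\iint h(z)h(t)\,\Gamma(z,t)\,\mathbf d_z\cdot\mathbf d_t\,dz\,dt-\int h(z)^2\,\mathbf a_z\cdot\mathbf d_z\,dz .
$$
In particular, the series is finite. By (6), (8), the symmetry of $\Lambda_{mn}$, and then (9),
$$
\begin{aligned}
\sum_n\operatorname{Var}\beta_n(V)-S(\mu)&=\frac12\sum_{m,n}\Bigl(\frac nm-\frac mn\Bigr)^2\Lambda_{mn}^2\\
&=\iint h(z)h(t)\bigl[(\mathbf a_z\cdot\mathbf a_t)(\mathbf d_z\cdot\mathbf d_t)-(\mathbf a_z\cdot\mathbf d_t)(\mathbf d_z\cdot\mathbf a_t)\bigr]\,dz\,dt .
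\end{aligned}
$$
Combining the last two displays with (11),
$$
R(\mu)-S(\mu)=-\iint h(z)h(t)M(z,t)\,dz\,dt-\int h(z)^2\,\mathbf a_z\cdot\mathbf d_z\,dz . \tag{12}
$$

*Step 4: row sums.* We have $\int\Gamma(z,t)r_n'(t)\,dt=\operatorname{Cov}(1_{Z>z},r_n(Z))=-a_n(z)$. Therefore
$$
\int M(z,t)\,dt=-\mathbf a_z\cdot\mathbf d_z+\sum_{m,n}a_m(z)r_n'(z)\int(a_nr_m'-a_mr_n')\,dt .
$$
The last integrals vanish by (7). So the right side of (12) equals $\iint M(z,t)\,[h(z)^2-h(z)h(t)]\,dz\,dt$, which by symmetry is the right side of (3).

*Step 5: arbitrary laws.* Choose $\mu_k\to\mu$ weakly, with smooth compactly supported densities. If $\mu$ has bounded support, keep all supports in one bounded interval. The quantile functions converge almost everywhere. Hence the joint densities $g(y-F_k^{-1}(u))$ of the monotone models converge almost everywhere, and so in $L^1$. Lemma 1(b) gives $R(\mu_k)\to R(\mu)$ and $S(\mu_k)\to S(\mu)$.

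Since $\ell\in L^2(\mathbb R)$ and translation is continuous in $L^2$,
$$
\|h_k-h\|_2\le\int_0^1\bigl\|\ell(\cdot-F_k^{-1}(u))-\ell(\cdot-F^{-1}(u))\bigr\|_2\,du\to0 .
$$
By tightness, $p_k\ge cg$ with $c>0$ independent of $k$. Also $p_k\to p$ pointwise and in $L^1$. Locally uniformly in $(z,t)$, each integrand defining $M_k$ is bounded by $p_k$ or by a fixed multiple of $g$. So the $M_k$ are locally uniformly bounded, and $M_k(z,t)\to M(z,t)$ whenever $z,t$ are not atoms of $\mu$.

For bounded support, this gives (3) in the limit. In general, pass to a subsequence with $h_k\to h$ almost everywhere and apply Fatou's lemma, using $M_k\ge0$. ∎

## D The inequality and its ties

**Proof of Theorem 1.** Propositions 2 and 3 give
$$
\mathcal E_1(V\to U)\ge R(\mu)\ge S(\mu)=\mathcal E_1(U\to V).
$$
Applying this in both directions proves (b)⇒(a).

*(c)⇒(b).* If $Z$ is constant, then $X$ and $Y$ are independent and $X=F_X^{-1}(G(\tilde N))$ with $\tilde N=G^{-1}(U)$.

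Otherwise $\mu=\mu_{a,b}$. Fix $y$ and put $\lambda_z=\tanh(z-y)$. Then
$$
\lambda_z-\lambda_a=\frac{\sinh(z-a)}{\cosh(z-y)\cosh(a-y)},\qquad \lambda_b-\lambda_z=\frac{\sinh(b-z)}{\cosh(z-y)\cosh(b-y)} .
$$
Since $dz=\cosh^2(z-y)\,d\lambda$, the measure $g(y-z)\mu(dz)$ is proportional to $[(\lambda-\lambda_a)(\lambda_b-\lambda)]^{-1/2}d\lambda$. Hence
$$
P(Z\le z\mid Y=y)=\frac2\pi\arctan\sqrt{\frac{\lambda_z-\lambda_a}{\lambda_b-\lambda_z}} .
$$
This says that
$$
\frac12\log\frac{\sinh(Z-a)}{\sinh(b-Z)}=\frac12\log\frac{\cosh(Y-a)}{\cosh(Y-b)}+\tilde N,
$$
where $\tilde N$ has distribution function $G$ and is independent of $Y$. By (c), $X=F_X^{-1}(U)$ is a strictly monotone function of the left side. As $\tilde N$ is symmetric, (b) follows. Such reversible models belong to Situation V of Zhang and Hyvärinen [19].

*(a)⇒(c).* Suppose $Z$ is not constant, and let $a<b$ be the infimum and supremum of its support. Since $R(\mu)=S(\mu)$, Proposition 3 shows that $h$ equals a constant $c$ almost everywhere on $(a,b)$. As $h$ is positive and integrable, $a$ and $b$ are finite. By lower semicontinuity, $h\le c$ on all of $[a,b]$.

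Let $\nu=\mu_{a,b}$. The implications already proved give $R(\nu)=S(\nu)$, so $\ell*\nu$ equals a constant $c'$ almost everywhere on $(a,b)$. This function is continuous, being the convolution of an $L^3$ function with an $L^{3/2}$ density. It therefore equals $c'$ on $[a,b]$.

Write $I(\mu,\nu)=\iint\ell(z-t)\,\mu(dz)\,\nu(dt)$. Then $c=I(\mu,\nu)=c'=I(\nu,\nu)$ and $I(\mu,\mu)\le c$. Thus $I(\mu-\nu,\mu-\nu)\le0$. On the other hand, $\ell(x)=\int_0^\infty(t-|x|)_+\ell''(t)\,dt$ with $\ell''>0$, so
$$
I(\mu-\nu,\mu-\nu)=\int_0^\infty\ell''(t)\int_{\mathbb R}\bigl[(\mu-\nu)((x,x+t])\bigr]^2\,dx\,dt .
$$
Hence $\mu=\nu$. In particular $F$ is continuous, and the equality case of Proposition 2 gives the rest of (c). ∎

## E Other noise laws and the Dirichlet energy

In this appendix, $G$ is the distribution function of the given noise and $g$ is its density when one exists. We write $J$ for the distribution function of the difference of two independent copies of $N$. Put $\Psi_1=\frac16-\mathcal E_1$ and $\Psi_2=\frac1{12}-\mathcal E_2$, so that $\Psi_2(U\to V)=\operatorname{Var}\mathbb E[V\mid U]$.

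**Proof of Theorem 2(i) and (ii).** Standardize the cause. For $q=1$ take $X=-c_1(U)$ and $\lambda=\pi^{-2}$. For $q=2$ take $X=\sqrt3(2U-1)$ and $\lambda=1/12$.

Suppose that $\Psi_q(V\to U)\le\Psi_q(U\to V)$ along a sequence $\varepsilon\downarrow0$. We show that $N$ must be hyperbolic secant if $q=1$ and logistic if $q=2$.

In both cases $\Psi_q(V\to U)\ge\lambda\operatorname{Var}\mathbb E[X\mid Y]$, using Lemma 1(a) for $q=1$. So along the sequence, every bounded measurable $\psi$ satisfies
$$
\lambda\,\bigl(\mathbb E[X\psi(Y)]\bigr)^2\le\Psi_q(U\to V)\,\mathbb E\psi(Y)^2 . \tag{13}
$$
With $X'$ an independent copy of $X$, the forward quantities are
$$
\Psi_1(U\to V)=\int\operatorname{Var}G(y-\varepsilon X)\,dF_Y(y),\qquad \Psi_2(U\to V)=\operatorname{Var}\mathbb E[J(\varepsilon X-\varepsilon X')\mid X]. \tag{14}
$$

*Step 1: the noise has a bounded density.* Let $C(\delta)=\sup_y[G(y+\delta)-G(y)]$. This function is subadditive and tends to $0$ with $\delta$. It also bounds the increments of $F_Y$ and $J$. Since $|X|\le2$, (14) gives $\Psi_q(U\to V)\le C(4\varepsilon)^2$.

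The function $\kappa(x)=\mathbb E[X1_{X>x}]$ equals $\frac1\pi\sqrt{(2-x^2)_+}$ for $q=1$ and $(3-x^2)_+/(4\sqrt3)$ for $q=2$. It has integral $1$ and exceeds $1/4$ on $[-1,1]$. Thus
$$
m(y):=\mathbb E[X1_{Y>y}]=\mathbb E\,\kappa\bigl((y-N)/\varepsilon\bigr)
$$
is nonnegative, has integral $\varepsilon$, and satisfies $\sup m\ge C(2\varepsilon)/4\ge C(4\varepsilon)/8$.

Fix $\delta>0$ with $C(\delta)\le\lambda/256$. For each $y$ there is $y'\in[y,y+\delta]$ with $m(y')\le\varepsilon/\delta$. Taking $\psi=1_{(y,y']}$ in (13) gives
$$
m(y)\le\varepsilon/\delta+C(4\varepsilon)/16 .
$$
Hence $C(4\varepsilon)\le16\varepsilon/\delta$ along the sequence. By subadditivity, $G$ is Lipschitz.

*Step 2: a bound on the Fisher information.* Now $J$ is $C^1$ with $J'(0)=\int g^2$, and the density of $Y$ tends to $g$ in $L^1$. By (14) and dominated convergence, $\varepsilon^{-2}\Psi_q(U\to V)\to L_q$, where
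$$
L_1=\int g^3,\qquad L_2=\Bigl(\int g^2\Bigr)^2 .
$$
For $\psi\in C_c^1$, dividing (13) by $\varepsilon^2$ and passing to the limit gives
$$
\lambda\,(\mathbb E\psi'(N))^2\le L_q\,\mathbb E\psi(N)^2 .
$$
Huber [13, Theorem 3] showed that if the supremum of $(\mathbb E\psi'(N))^2/\mathbb E\psi(N)^2$ over $C_c^1$ is finite, then $N$ has an absolutely continuous density and the supremum equals $\mathcal I=\int g'^2/g$. So $\mathcal I\le L_q/\lambda$.

*Step 3: rigidity.* Put $\iota(v)=\int_0^v(g'/g)(G^{-1}(t))\,dt$. Then $g=\iota\circ G$ and $\iota(0)=\iota(1)=0$. Moreover
$$
\mathcal I=\int_0^1\iota'^2,\qquad L_1=\int_0^1\iota^2,\qquad L_2=\Bigl(\int_0^1(\tfrac12-v)\,\iota'(v)\,dv\Bigr)^2 .
$$
For $q=1$, the bound $\mathcal I\le\pi^2L_1$ forces equality in Wirtinger's inequality. Then $G'=c\sin\pi G$, so $N$ is hyperbolic secant. For $q=2$, the bound $\mathcal I\le12L_2$ forces equality in the Cauchy–Schwarz inequality. Then $G'=cG(1-G)$, so $N$ is logistic. ∎

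**Proof of Theorem 2(iii).** We perturb an exchangeable model. Take $N$ standard logistic and $X=U$. Write $\bar u=u-\frac12$, and let $\eta(u)=\bar u^3-\frac3{20}\bar u$, which is orthogonal to $1$ and $\bar u$ in $L^2(0,1)$. For $\theta>0$ put $f_t(u)=\theta u+t\eta(u)$, and let
$$
V_t=\int_0^1G\bigl(f_t(U)-f_t(u')+N\bigr)\,du'
$$
be the corresponding effect on the uniform scale.

At $t=0$ the copula $\mathcal C$ satisfies $\mathcal C(u,F_Y(y))=\int_0^uG(y-\theta s)\,ds$. Integrating gives $1-e^{-\theta\mathcal C(u,F_Y(y))}=G(y)(1-e^{-\theta u})$. Eliminating $G(y)$ with the case $u=1$ gives Frank's copula,
$$
1-e^{-\theta\mathcal C(u,v)}=\frac{(1-e^{-\theta u})(1-e^{-\theta v})}{1-e^{-\theta}} .
$$
So $(U,V_0)$ is exchangeable.

Let $r_t(u)=\mathbb E[\bar V_t\mid U=u]$ and $r=r_0$. Since $\|r_t-r\|=O(t)$ and $V_t$ is uniform,
$$
\Psi_2(U\to V_t)=2\,\mathbb E[r(U)\bar V_t]-\|r\|^2+O(t^2),\qquad \Psi_2(V_t\to U)\ge2\,\mathbb E[\bar U\,r(V_t)]-\|r\|^2 .
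$$
The forward quantity minus the reverse one is thus at most $2\Omega(t)+O(t^2)$, where
$$
\Omega(t)=\mathbb E\bigl[r(U)\bar V_t-\bar U\,r(V_t)\bigr].
$$
Exchangeability gives $\Omega(0)=0$. It remains to find $\theta$ with $\Omega'(0)<0$.

We have $r(u)=\int_0^1J(\theta(u-u'))\,du'-\frac12$, and $J-\frac12$ is smooth and odd. Multiples of $\bar u$ in $r$ cancel in $\Omega$. Modulo such a multiple,
$$
r(u)=\tfrac16J'''(0)\,\theta^3\bar u^3+O(\theta^5)\quad\text{in }C^1[0,1],\qquad J'''(0)=-\int g'^2<0 .
$$
As $\theta\downarrow0$, we have $V_0\to G(N)$ and $\partial_tV_t|_{t=0}\to g(N)\eta(U)$, both boundedly. Therefore
$$
\begin{aligned}
\frac{\Omega'(0)}{\theta^3}&\to\frac{J'''(0)}6\,\mathbb E\Bigl[\bigl(\bar U^3-3\bar U(G(N)-\tfrac12)^2\bigr)\,g(N)\,\eta(U)\Bigr]\\
&=\frac{J'''(0)}6\,\mathbb E\eta(U)^2\;\mathbb Eg(N)<0 .
\end{aligned}
$$
Fix a small $\theta$ and then a small $t>0$. The cubic $f_t$ is strictly increasing on $[0,1]$, and $\mathcal E_2(U\to V_t)>\mathcal E_2(V_t\to U)$. ∎
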